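# Abundance of Milnor-Like Attractors in Perceptrons with Bias Terms

Claude

*Autonomous unpublished manuscript*

**When hidden units of a perceptron merge, the resulting singular region may contain local minima of the loss. It is then called a Milnor-like attractor. Numerical work has suggested that such attractors are rare once the units have bias terms. We prove that on noisy data they are abundant. Take $N\ge Cn$ gaussian inputs in dimension $n$, and bounded labels obtained from an arbitrary target with any fixed positive level of noise. With high probability there are at least $(N/Cn)^n$ Milnor-like attractors, and each gives nonglobal local minima at every width $d\ge2$. This holds for tanh, for the logistic function, and for every other sigmoid with a rapidly decreasing derivative, with exactly one exception: the error function. For tanh we extend the construction to any depth.**

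## 1 Introduction

A three-layer perceptron with $n$ inputs, $d$ hidden units, and one output computes

$$f_{(d)}(x;\boldsymbol\theta)=\sum_{j=1}^d v_j\,\varphi(\mathbf w_j\cdot\mathbf x),\qquad \mathbf x=(1,x)\in\mathbb R^{n+1}.\tag{1.1}$$

The zeroth entry of $\mathbf w_j=(b_j,w_j)$ is the bias term. Given data $(x_i,y_i)$ with $|y_i|\le1$, learning follows the gradient flow of

$$L_{(d)}(\boldsymbol\theta)=\frac1N\sum_{i=1}^N\ell\big(y_i,f_{(d)}(x_i;\boldsymbol\theta)\big).\tag{1.2}$$

The loss $\ell(y,f)$ is either the squared error $\frac12(f-y)^2$ or the cross-entropy $\log(2\cosh f)-yf$. Thus $\partial\ell/\partial f=\sigma(f)-y$, where $\sigma(f)=f$ or $\sigma(f)=\tanh f$. We write $e_i$ for this residual at the $i$th data point.

Fukumizu and Amari (2000) showed that duplicating a hidden unit of a local minimizer produces a line of critical points. If a certain matrix $H$ is definite, part of the line consists of local minima and the rest of saddles. This structure, the Milnor-like attractor, underlies the theory of plateaus of Wei, Zhang, Cousseau, Ozeki, and Amari (2008). Tsutsui (2020) constructed center manifolds at the ends of its attractive part. He found only two examples with $H$ definite, both without bias terms, and suggested that the structure may be rare when biases are present. The experiments of Martinelli, van Meegen, Şimşek, Gerstner, and Brea (2025) point the same way.

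The question also bears on overparameterization, because a local minimum with positive definite $H$ survives any number of duplications. Ding, Li, and Sun (2019) constructed nonglobal local minima at every width. Their construction covers a null set of labels at any depth, and a set of labels of positive measure for one hidden layer and scalar input. They asked whether conditions such as randomly perturbed labels might remove these minima. Petzka and Sminchisescu (2021) gave further wide and deep examples. For a single neuron, Auer, Herbster, and Warmuth (1996) obtained $\lfloor N/n\rfloor^n$ local minima. In all these works the labels are chosen to suit the construction.

This article treats typical data instead. We show that label noise alone creates Milnor-like attractors as soon as $N\ge Cn$. Their number matches the count of Auer et al. up to a factor $C^n$, and all of them persist at every width.

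The mechanism is as follows. The gradient with respect to a steep unit depends essentially on the data in a thin slab. There are so many nearly disjoint slabs that some of them contain any prescribed pattern of labels. We may therefore design a one-dimensional problem and then find it inside the random data. Exceptional projections of gaussian samples have been studied by Bickel, Kur, and Nadler (2018) and Montanari and Zhou (2022). Here we also need to control Hessian matrices in all $n$ directions, uniformly over a ball of weights. The combination of a weak second-moment bound with concentration goes back to Frieze (1990).

Section 2 recalls how a Milnor-like attractor arises. Section 3 states and proves the main results, and section 4 concludes. The probabilistic part of the proof is in the appendix.

## 2 Singular Regions and Their Seeds

**Definition 1.** *A sigmoid is a smooth function $\varphi$ such that $\varphi'$ is a positive Schwartz function, $\varphi(+\infty)=1$, and $\varphi(-\infty)\in\{0,-1\}$. It is an error function if $\log\varphi'$ is a quadratic polynomial.*

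Both tanh and the logistic function are sigmoids, and neither is an error function.

**Definition 2.** *A seed is a critical point $(\mathbf w^*,v^*)$ of $L_{(1)}$ at which the matrix*

$$H=\frac{v^*}{N}\sum_{i=1}^N e_i\,\varphi''(\mathbf w^*\cdot\mathbf x_i)\,\mathbf x_i\mathbf x_i^T\tag{2.1}$$

*is positive definite.*

The next lemma is essentially due to Fukumizu and Amari (2000); see also Ding, Li, and Sun (2026).

**Lemma 1.** *A seed is a strict local minimizer of $L_{(1)}$. If the inputs are distinct, then for every $d\ge2$ the simplex*

$$\Big\{\mathbf w_j=\mathbf w^*,\ v_j=\lambda_jv^*\ \Big|\ \lambda_j>0,\ \textstyle\sum_j\lambda_j=1\Big\}$$

*consists of nonglobal local minimizers of $L_{(d)}$ and attracts an open set of initial points.*

**Proof.** Since $v^*\ne0$, we have $\sum_ie_i\varphi'(\mathbf w^*\cdot\mathbf x_i)\mathbf x_i=0$. Every point of the simplex is critical, and its Hessian form is

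$$\frac1N\sum_i\sigma'(f_i)(\delta f_i)^2+\sum_j\lambda_j\,\delta\mathbf w_j^TH\,\delta\mathbf w_j,$$

where $\delta f_i$ is the first variation of the output $f_i$ at $x_i$.

The values $\varphi(\mathbf w^*\cdot\mathbf x_i)$ are not all zero. Otherwise all $\mathbf w^*\cdot\mathbf x_i$ would be equal, which gives $\sum_ie_i=0$ and $H_{00}=0$. Hence the form is positive semidefinite, and its kernel is the tangent space of the simplex. For $d=1$ this gives strict minimality. For $d\ge2$ the simplex is a normally attracting manifold of local minimizers.

The same loss is attained with $v_1=v^*$, $\mathbf w_1=\mathbf w^*$, all other $v_j=0$, and any $\mathbf w_2$. If this loss were globally minimal, $(e_i)$ would be orthogonal to $(\varphi(\mathbf w_2\cdot\mathbf x_i))_i$ for every $\mathbf w_2$. These vectors approximate step functions and thus span $\mathbb R^N$. All $e_i$ would vanish, contradicting $H>0$. □

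For $d=2$, the simplex is the attractive part of a Milnor-like attractor. It therefore suffices to find seeds.

## 3 Milnor-Like Attractors on Noisy Data

**3.1 Main Results.** We make the following assumption, with a fixed $p>0$.

**Assumption 1.** *The inputs are independent with law $N(0,I_n)$. Given the inputs, the labels $y_i\in[-1,1]$ are independent, and for all $i$ and $0<\alpha\le1$,*

$$\mathbb P(y_i\ge1-\alpha)\ge2p\alpha,\qquad\mathbb P(y_i\le-1+\alpha)\ge2p\alpha .$$

Apart from this, the label distributions may depend on the inputs in any way. For example, one may take arbitrary binary labels and flip each with a small fixed probability. One may also take any target $|T|\le1$ and add gaussian noise of fixed variance, clipping or conditioning the result to $[-1,1]$.

An oriented hyperplane $\{\omega\cdot x=c\}$, with $|\omega|=1$, is denoted by $P=(\omega,c)$. We use the distance $|\omega-\omega'|+|c-c'|$, and we let $\mathcal P$ be the set of hyperplanes with $|c|\le1$. The hyperplane of a unit $(b,w)$ is $(w/|w|,-b/|w|)$.

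**Theorem 1.** *Let $\varphi$ be a sigmoid.*

*(i) If $\varphi$ is an error function, then for every data set, $H$ is not definite at any critical point of $L_{(1)}$.*

*(ii) Otherwise, for every $\kappa\ge1$ there is $C=C(\varphi,p,\kappa)$ with the following property. Let $n\ge1$, $N\ge Cn$, and $P\in\mathcal P$. Under assumption 1, with probability at least $1-e^{-\kappa n}$, there is a seed whose hyperplane lies within distance $Cn/N$ of $P$.*

**Corollary 1.** *In case (ii), let $r>0$ and $\kappa\ge1$. There is $C=C(\varphi,p,\kappa,r)$ such that for $N\ge Cn$, each of the following holds with probability at least $1-e^{-\kappa n}$.*

*(a) There are at least $(N/Cn)^n$ seeds with distinct hyperplanes. Hence, simultaneously for all $d\ge2$, the loss $L_{(d)}$ has that many attracting simplices of nonglobal local minima.*

*(b) Every hyperplane in $\mathcal P$ lies within distance $r$ of the hyperplane of a seed.*

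The order of the sample size is optimal. For $N\le n+1$ the vectors $\mathbf x_i$ are almost surely linearly independent, so every critical point has $v^*e_i=0$ for all $i$, and $H=0$.

**3.2 Reduction to One Dimension.** A *chart* is a coordinate system $(t,g)\in\mathbb R\times\mathbb R^{n-1}$ on the input space. Here $t=R(\omega\cdot x-c)$ for a hyperplane $(\omega,c)$ and a slope $R>0$, and $g$ lists the components of $x$ along an orthonormal basis of $\omega^\perp$. In a chart we put $\mathbf z_i=(1,t_i,g_i)$, which is an invertible linear image of $\mathbf x_i$.

A *profile* is a measurable function $m:\mathbb R\to[-1,1]$. We also write

$$\langle t\rangle=1+|t|,\qquad\|\psi\|_*=\sup_t\,\langle t\rangle^6\big(|\psi(t)|+|\psi'(t)|\big),\qquad\Gamma(t)=\begin{pmatrix}1&t\\t&t^2\end{pmatrix}\oplus I_{n-1}.$$

Matrix norms are operator norms. The following proposition says that every profile occurs in the data near a given hyperplane.

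**Proposition 1.** *There is an absolute constant $C_0$ such that for all $p,\kappa,\varepsilon>0$ there are $K$ and $C\ge K/\varepsilon$ with the following property. Let $M=Kn$, $N\ge Cn$, and $P\in\mathcal P$. Under assumption 1, with probability at least $1-e^{-\kappa n}$, every profile $m$ has a chart satisfying (a) and (b).*

*(a) The hyperplane of the chart is within $Cn/N$ of $P$, and its slope lies in $[N/5M,\,N/M]$. At most $\varepsilon N$ inputs lie on different sides of the two hyperplanes.*

*(b) For every $C^1$ function $\psi$ with $\|\psi\|_*<\infty$, every $k\in\{0,1\}$, and every $\mathbf u\in\mathbb R^{n+1}$ with $|\mathbf u|\le1/8$,*

$$\Big\|\frac1M\sum_iy_i^k\,\psi(t_i+\mathbf u\cdot\mathbf z_i)\,\mathbf z_i\mathbf z_i^T-\int m^k\psi\,\Gamma\,dt\Big\|\le\big(\varepsilon+C_0|\mathbf u|^{1/2}\big)\|\psi\|_*.\tag{3.1}$$

The proof is in the appendix. Since $\mathbf z_i$ begins with 1, equation 3.1 also controls the sums in which $\mathbf z_i\mathbf z_i^T$ is replaced by $\mathbf z_i$ or by 1.

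**3.3 Construction of a Seed.** The error function is singled out by the following lemma.

**Lemma 2.** *If the sigmoid $\varphi$ is not an error function, there are a bounded, compactly supported function $\eta$ and a constant $c_0>0$ such that, for every $n$,*

$$\int\eta\varphi'\,dt=\int t\,\eta\varphi'\,dt=0,\qquad\int\eta\varphi''\,\Gamma\,dt\ge2c_0I.$$

**Proof.** It suffices to treat $n=1$, since the remaining block of the matrix is its top left entry times $I_{n-1}$.

As $\eta$ ranges over the functions satisfying the two equations, the matrices $\int\eta\varphi''\Gamma$ form a linear space. Suppose that it misses the positive definite cone. By separation, it is orthogonal to a nonzero positive semidefinite matrix $Q$. Put $q(t)=\operatorname{tr}(Q\Gamma(t))\ge0$. The functional $\int\eta q\varphi''$ vanishes whenever $\int\eta\varphi'$ and $\int t\eta\varphi'$ do. Therefore $q\varphi''=A\varphi'$ for an affine function $A$.

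If $q$ has degree 2, then $(\log\varphi')'=O(1/|t|)$, which contradicts the rapid decay of $\varphi'$. Thus $q$ is a positive constant, and $\varphi$ is an error function. □

**Proof of Theorem 1.** For part (i), we have $\varphi''(t)=(\beta_0+\beta_1t)\varphi'(t)$ for some constants $\beta_0,\beta_1$. Hence

$$H_{00}=\beta_0\frac{\partial L_{(1)}}{\partial b}+\beta_1\,\mathbf w\cdot\frac{\partial L_{(1)}}{\partial\mathbf w},$$

which vanishes at a critical point.

For part (ii), we introduce a large number $D$, to be fixed in terms of $\varphi$ and $p$, and put

$$\delta=D^{-20},\qquad\varepsilon=D^{-30}.$$

Constants in $O(\cdot)$ depend only on $\varphi$ and $p$.

*Step 1: The profile.* Let $N_\pm$ be the numbers of inputs on the two sides of $P$, and let $\mu_\pm$ be the mean labels there. Assumption 1 bounds the conditional mean of each label by $1-2p$ in absolute value. By Hoeffding's inequality, outside an event of probability $O(e^{-cN})$ with $c=c(p)>0$,

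$$N_\pm\ge N/10,\qquad|\mu_\pm|\le1-p.\tag{3.2}$$

We assume equation 3.2 and the conclusion of proposition 1, applied with $\kappa+1$. For large $C$, both hold with probability at least $1-e^{-\kappa n}$.

Put $\chi_i=\varphi(\pm\infty)$ according to the side of $P$ containing $x_i$. Define $v_0$ by

$$\sigma(v_0)=\sum_iy_i\chi_i\Big/\sum_i\chi_i^2.$$

Then $|\sigma(v_0\varphi(t))|\le1-p$ for all $t$. Scale $\eta$ and $c_0$ in lemma 2 so that $|\eta|\le p$, and take the chart of the profile

$$m(t)=\begin{cases}\sigma(v_0\varphi(t+D))-\eta(t+D),&t<-D/2,\\1,&|t|\le D/2,\\\sigma(v_0\varphi(t-D))+\eta(t-D),&t>D/2.\end{cases}$$

The left part is designed for a unit with positive output weight and the right part for a negative one. The middle part will force at least one of these signs to occur, even when $v_0=0$.

Put $\mathbf z_i^\pm=(1,t_i\pm D,g_i)$. For each sign, consider the units whose inputs are

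$$s_i=t_i\pm D+\mathbf u\cdot\mathbf z_i^\pm,\qquad|\mathbf u|\le\delta.$$

The map $\mathbf z_i\mapsto\mathbf z_i^\pm$ has norm at most $1+D$, and translation by $D$ multiplies $\|\psi\|_*$ by at most $(1+D)^6$. Thus equation 3.1 gives

$$\frac1M\sum_iy_i^k\psi(s_i)\,\mathbf z_i^\pm(\mathbf z_i^\pm)^T=\int m(s\mp D)^k\psi(s)\Gamma(s)\,ds+O\big(D^9(\varepsilon+|\mathbf u|^{1/2})\|\psi\|_*\big).\tag{3.3}$$

For a fixed $\psi$, the error is $O(D^{-1})$ on the ball and $O(D^{-21})$ at its center.

*Step 2: The output weight.* We claim that

$$\frac1N\sum_i|\varphi(s_i)-\chi_i|=O\big((1+D)^6\varepsilon\big).\tag{3.4}$$

Indeed, $|\varphi(s_i)-\varphi(t_i\pm D)|$ is at most

$$\int_0^1\varphi'(t_i\pm D+r\,\mathbf u\cdot\mathbf z_i^\pm)\big(1+(\mathbf u\cdot\mathbf z_i^\pm)^2\big)\,dr,$$

and these integrals sum to $O(M)$ by equation 3.3. Next,

$$|\varphi(t\pm D)-\varphi(\operatorname{sgn}(t)\infty)|=O\big((1+D)^6(1+t^2)^{-3}\big),$$

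and the sum of this over the $t_i$ is $O((1+D)^6M)$ by equation 3.1. Now $M\le\varepsilon N$ and proposition 1(a) give the claim.

Consequently, for $|v-v_0|\le1$,

$$\frac{\partial L_{(1)}}{\partial v}=\frac{\sum_i\chi_i^2}{N}\big(\sigma(v)-\sigma(v_0)\big)+O(D^{-24}).$$

This derivative is strictly increasing in $v$. It therefore has a unique zero

$$v_\pm(\mathbf u)=v_0+O(D^{-24}),$$

which depends continuously on $\mathbf u$. Evaluating the derivative at $v=0$ shows that $v_\pm(\mathbf u)$ has the sign of

$$G_\pm(\mathbf u)=\frac1M\sum_iy_i\varphi(s_i).$$

The function $\varphi(t+D)-\varphi(t-D)$ has norm $\|\cdot\|_*=O(D^6)$. It differs by $O(1)$ in $L^1$ from $(1-\varphi(-\infty))\mathbf 1_{[-D,D]}$. Moreover, $\int_{-D}^Dm\ge pD-O(1)$. Hence equation 3.1 gives

$$G_+(0)-G_-(0)\ge pD-O(1).$$

By equation 3.3, the gradients of $G_\pm$ are $O(1)$ on the ball. For large $D$ we obtain $\min G_+>\max G_-$. Thus either $v_+>0$ on the whole ball, or $v_-<0$ on the whole ball.

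*Step 3: The hidden weight.* With $e_i=\sigma(v\varphi(s_i))-y_i$, put

$$\mathbf F_\pm(\mathbf u,v)=\frac1M\sum_ie_i\varphi'(s_i)\mathbf z_i^\pm,\qquad S_\pm(\mathbf u,v)=\frac1M\sum_ie_i\varphi''(s_i)\mathbf z_i^\pm(\mathbf z_i^\pm)^T.$$

The function $\sigma(v_0\varphi(s))-m(s\mp D)$ equals $\pm\eta(s)$ for $|s|<D/2$ and is bounded elsewhere. The tails of $\varphi'$ and $\varphi''$ decay faster than any power. So for $v=v_0+O(D^{-24})$ and large $D$, equation 3.3 and lemma 2 yield

$$|\mathbf F_\pm(0,v)|=O(D^{-21}),\qquad\pm S_\pm(\mathbf u,v)\ge c_0I\quad(|\mathbf u|\le\delta).$$

Suppose that $v_+>0$ on the ball. For fixed $v>0$ as above,

$$\frac{\partial\mathbf F_+}{\partial\mathbf u}=S_++\frac vM\sum_i\sigma'(v\varphi(s_i))\,\varphi'(s_i)^2\,\mathbf z_i^+(\mathbf z_i^+)^T\ge c_0I.$$

For $|\mathbf u|=\delta$, we integrate along the segment from $0$ to $\mathbf u$ with $v=v_+(\mathbf u)$ held fixed. This gives

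$$\mathbf u\cdot\mathbf F_+(\mathbf u,v_+(\mathbf u))\ge c_0\delta^2-O(\delta D^{-21})>0.$$

By Brouwer's theorem, the continuous field $\mathbf F_+(\mathbf u,v_+(\mathbf u))$ has a zero in the ball. This zero is a critical point of $L_{(1)}$. There, $H$ is congruent to $(M/N)\,v_+S_+>0$, so it is a seed. If instead $v_-<0$ on the ball, the same argument applies to $-\mathbf F_-$, and $v_-S_->0$.

Finally, the hyperplane of the seed is within $O(DM/N)$ of that of the chart. It is thus within $Cn/N$ of $P$, after enlarging $C$. □

Part (i) uses a differential equation for the activation to exclude definiteness, in the spirit of the electrostatic argument of Panigrahy, Rahimi, Sachdeva, and Zhang (2018).

**Proof of Corollary 1.** Let $C'$ be the constant of theorem 1 for $\kappa+1$. The map

$$(a_0,a')\mapsto\big((\sqrt{1-|a'|^2},\,a'),\,a_0\big)$$

sends the ball of radius $1/2$ in $\mathbb R^n$ into $\mathcal P$ without decreasing distances. By a volume argument, its image contains at least $(N/6C'n)^n$ hyperplanes at mutual distances at least $3C'n/N$.

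By Markov's inequality, theorem 1 provides seeds for at least half of them, except with probability $2e^{-(\kappa+1)n}\le e^{-\kappa n}$. The hyperplanes of these seeds are distinct. For large $N/n$ their normals have a positive first entry, so they remain distinct when orientation is ignored. With lemma 1, this proves (a).

For (b), take an $r/2$-net of $\mathcal P$ with at most $e^{C(r)n}$ elements. Apply theorem 1 with $\kappa+C(r)$ to each element, and take $N/n$ large. □

**3.4 Multilayer Perceptrons.** Let $\varphi=\tanh$. Consider a fully connected perceptron with $J\ge2$ hidden layers, a bias at every hidden unit, and a linear output as in equation 1.1. Recall that $\mu_\pm$ are the mean labels on the two sides of $P$.

**Theorem 2.** *For every $\kappa\ge1$ there is $C=C(J,p,\kappa)$ such that the following holds with probability at least $1-e^{-\kappa n}$, under assumption 1, whenever $N\ge Cn$ and $P\in\mathcal P$.*

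*If $|\mu_+-\mu_-|\ge p$, then for all widths $d_1,\dots,d_J\ge2$, the loss has a manifold of nonglobal local minimizers that attracts an open set. On this manifold, the units within each layer compute the same function, and the first-layer hyperplane is within $Cn/N$ of $P$.*

The condition on $\mu_\pm$ says that $P$ carries some information about the labels. Since $p$ may be decreased, any fixed positive gap suffices.

We call the network with all widths equal to 1 the *chain*:

$$s_1=\mathbf w\cdot\mathbf x,\qquad h_j=\tanh s_j,\qquad s_j=a_jh_{j-1}+b_j\ \ (j\ge2),\qquad\Phi=vh_J.$$

Put $\gamma_j=\partial\Phi/\partial h_j=v\prod_{k>j}a_k(1-h_k^2)$. With $\mathbf h_0=\mathbf x$ and $\mathbf h_j=(1,h_j)$, the analogue of equation 2.1 for layer $j$ is

$$H_j=\frac1N\sum_ie_i\,\big[\gamma_j\varphi''(s_j)\,\mathbf h_{j-1}\mathbf h_{j-1}^T\big](x_i).$$

We need two lemmas. The first is a version, for all layers at once, of the replication studied by Fukumizu, Yamaguchi, Mototake, and Tanaka (2019) and Petzka and Sminchisescu (2021).

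**Lemma 3.** *Suppose that the inputs are distinct and that the loss of the chain has a critical point at which its Hessian and all $H_j$ are positive definite. Then, for all widths $d_j\ge2$, replicating its units gives a manifold of nonglobal local minimizers that attracts an open set.*

**Proof.** For unit $k$ of layer $j\ge2$, let $\mathbf p_{jk}$ consist of its bias and the sum of its incoming weights. Let $\mathbf p_{1k}=\mathbf w_k$, and let $v$ be the sum of the output weights. As the remaining coordinates $\zeta$, take the deviations of the weights in these sums from their respective means.

Give $\mathbf p_{jk}$ and $v$ the values of the chain, and let $\zeta$ vary. Every unit of layer $j$ then outputs $h_j$, so the loss is constant. Since $H_1\neq0$, we have $v\prod a_j\ne0$. The derivative of the output with respect to $\mathbf p_{jk}$ is then a multiple, independent of $x$, of the corresponding derivative of the chain. Hence this affine space consists of critical points.

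At $\zeta=0$, each layer receives only the mean output of the preceding one. Write $\mathbf p_{jk}=\bar{\mathbf p}_j+\mathbf u_{jk}$ with $\sum_k\mathbf u_{jk}=0$. Up to terms of third order, the loss is

$$L_{\rm chain}(\bar{\mathbf p},v)+\sum_j\frac1{2d_j}\sum_k\mathbf u_{jk}^TH_j\mathbf u_{jk}.$$

The transverse Hessian is thus positive definite at $\zeta=0$, and by continuity for small $\zeta$.

The same loss is attained by a network containing the chain and a second, arbitrary chain with output weight zero. Chains approximate multiples of sign functions of half-spaces, so their outputs span $\mathbb R^N$. As in lemma 1, the minimum is not global. □

**Lemma 4.** *Let $v$ and all $a_j$ be nonzero, and regard the chain as a function of $h_0:=s_1$. Then the functions*

$$h_J,\qquad\gamma_j\varphi'(s_j)h_{j-1}^k\ \ (k=0,1),\qquad\gamma_j\varphi''(s_j)h_{j-1}^k\ \ (k=0,1,2),$$

*where $1\le j\le J$, are linearly independent.*

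**Proof.** The functions $h_j,\dots,h_J$ extend analytically, as functions of $h_j$, to a neighborhood of $[-1,1]$. On the other hand, $h_{j-1}$ is a nonconstant affine function of $\operatorname{artanh}h_j$, which has a logarithmic branch point at 1. Hence $h_{j-1}$ is transcendental over the field they generate. By downward induction, $h_0,\dots,h_J$ are algebraically independent.

A linear relation is therefore a polynomial identity

$$c\,h_J+\sum_j\gamma_j(1-h_j^2)\big[A_j(h_{j-1})-2h_jq_j(h_{j-1})\big]=0,$$

with $\deg A_j\le1$ and $\deg q_j\le2$. Setting $h_J=1$ gives $c=0$. After division by $1-h_J^2$, the coefficient of $h_J$ gives $q_J=0$. Setting $h_{J-1}=\pm1$ then gives $A_J=0$. The last two steps can be repeated for $j=J-1,\dots,1$. □

**Proof of Theorem 2.** We again assume equation 3.2 and the conclusion of proposition 1. We choose small constants $\beta$, $\delta$, and $\varepsilon\ll\delta^2$, in this order. The pair $(\mu_+,\mu_-)$ ranges over a compact set, and the construction is continuous in it. All estimates below are therefore uniform in this pair and in $n$.

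*Step 1: Coordinates.* Define a base chain by fixing $v>\sigma^{-1}(1-p)$ and $(a_j,b_j)=(1,0)$ for $2\le j<J$. Choose $(a_J,b_J)$ so that the limits $f_\pm$ of $\Phi$ as $s_1\to\pm\infty$ satisfy $\sigma(f_\pm)=\mu_\pm$. Then $a_J\neq0$. A superscript 0 will denote base values.

Near the base chain, we use $(f_+,f_-)$ as coordinates in place of $(a_J,b_J)$. Let $\xi$ collect $v$ and the $(a_j,b_j)$ with $2\le j<J$. The output $\Phi(s;\xi,f_\pm)$, where $s=s_1$, is a smooth function of $\tanh s\in[-1,1]$ and the parameters. Its limits do not depend on $\xi$. Thus $\partial_s\Phi$, $\partial_\xi\Phi$, and all their derivatives are Schwartz functions of $s$.

For $j\ge2$, let $B_j=\gamma_j\varphi''(s_j)\mathbf h_{j-1}\mathbf h_{j-1}^T$, and define

$$\tilde B_j=B_j-\sum_\pm B_j(\pm\infty)\frac{\partial\Phi}{\partial f_\pm},\qquad\tilde B_1=\gamma_1\varphi''(s)\begin{pmatrix}1&s\\s&s^2\end{pmatrix}.$$

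These are also Schwartz functions.

*Step 2: The profile.* By lemma 4, at the base chain, the functions $\partial_s\Phi$ and $s\,\partial_s\Phi$, the components of $\partial_\xi\Phi$, and the three distinct entries of each $\tilde B_j$ are linearly independent. Inverting their Gram matrix, we find a Schwartz function $\eta$ that is orthogonal to $\partial_s\Phi$, $s\,\partial_s\Phi$, and $\partial_\xi\Phi$, and that satisfies $\int\eta\tilde B_j=I_2$ for all $j$.

Since $\Phi^0$ is monotone, $|\sigma(\Phi^0)|\le1-p$. Thus $m=\sigma(\Phi^0)-\beta\eta$ is a profile for small $\beta$. In its chart, let the input of the first unit at $x_i$ be $t_i+\mathbf u\cdot\mathbf z_i$. We minimize $\mathcal L=(N/M)L_{\rm chain}$ over the compact set

$$|(\mathbf u,\xi-\xi^0)|\le\delta,\qquad|f_\pm-f_\pm^0|\le\sqrt\varepsilon.\tag{3.5}$$

*Step 3: The minimizer.* Equation 3.1 applies to every first or second derivative of $\mathcal L$ that involves $\mathbf u$ or $\xi$. On the set 3.5, the Hessian in $(\mathbf u,\xi)$ is therefore $Q+O(\beta+\sqrt\delta)$. Here $Q$ is the direct sum of two blocks:

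- the Gram matrix of $(\partial_s\Phi,\,s\,\partial_s\Phi,\,\partial_\xi\Phi)$ at the base chain, with weight $\sigma'(\Phi^0)$;
- the top left entry of that matrix times $I_{n-1}$.

So this Hessian is at least $cI$, for some $c>0$, once $\beta$ and $\delta$ are small. By the choice of $\eta$, the gradient in $(\mathbf u,\xi)$ at $(0,\xi^0,f_\pm)$ is $O(\sqrt\varepsilon)$. Hence the radial derivative is positive on $|(\mathbf u,\xi-\xi^0)|=\delta$.

The proof of equation 3.4 also applies with $D=0$. It gives

$$\frac{\partial L_{\rm chain}}{\partial f_\pm}=\frac{N_\pm}N\big(\sigma(f_\pm)-\mu_\pm\big)+O(\varepsilon).$$

So the outward derivative is positive on the remaining faces too, and the minimum is attained in the interior.

Likewise, the Hessian of $\mathcal L$ in $(f_+,f_-)$ is

$$\frac NM\Big[\operatorname{diag}\big(N_\pm\sigma'(f_\pm)/N\big)+O(\varepsilon)\Big],$$

which is at least a positive constant times $I/\varepsilon$. The mixed block is $O(1)$. For small $\varepsilon$, the full Hessian is positive definite.

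At the minimizer, the residual is orthogonal to $\partial\Phi/\partial f_\pm$. We may thus replace $B_j$ by $\tilde B_j$ in $H_j$ for $j\ge2$. Equation 3.1 now gives

$$\frac NMH_j=\beta I+O(\sqrt\delta)>0\qquad(1\le j\le J),$$

where $H_1$ is expressed in the chart. The first-layer hyperplane is within $O(M/N)$ of that of the chart. Lemma 3 completes the proof. □

## 4 Conclusion

Bias terms do not make Milnor-like attractors rare on noisy data, unless the activation is an error function. For every other sigmoid, these attractors appear once the sample size is a large enough multiple of the dimension, and their hyperplanes become dense in $\mathcal P$ as $N/n$ grows. Adding hidden units does not remove them. For tanh, adding layers does not either, provided that the hyperplane carries information about the labels.

The seeds we construct have weights of order $N/n$, and the constants in the proof are very large. There is thus no conflict with experiments on smooth targets at moderate weights. We have shown that the basins are open, but we have not estimated the probability that a standard initialization enters one. That question remains open, as does the extension to nongaussian inputs and to unbounded or noiseless labels.

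## Appendix: Proof of Proposition 1

Besides Chernoff's inequality, we use four standard results.

- **Gaussian concentration.** A 1-Lipschitz function of a standard gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
- **Gaussian matrices** (Davidson & Szarek, 2001). The singular values of a $k\times n$ standard gaussian matrix, $k\ge n$, lie within $\sqrt n+s$ of $\sqrt k$ with probability at least $1-2e^{-s^2/2}$.
- **The Sudakov–Fernique inequality** (Adler & Taylor, 2007). If two gaussian processes have the same mean function and the increments of the first have no larger variances, then its expected supremum is no larger.
- **The convex distance inequality** (Talagrand, 1995), in the following form. Let $\mathcal A,\mathcal B$ be events in a product space. Suppose that each $y\in\mathcal A$ has a set of at most $s$ coordinates, on which it differs from every element of $\mathcal B$ in at least $r$ places. Then $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le e^{-r^2/4s}$.

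We choose a small $\alpha$ with $1/\alpha\in\mathbb N$, and then large $K$, $\Lambda$, and $C$, in this order. Constants in $O(\cdot)$ are absolute.

*Step 1: Patterns.* Divide $[-1/\alpha,1/\alpha]$ into cells of length $\alpha$. A *pattern* is a function $\tau$ on this interval, with values $\pm1$, that is constant on each cell.

Given a profile $m$, choose the signs from left to right, each opposite to the sign of the running integral of $\tau-m$. This integral then never exceeds $2\alpha$ in absolute value. Integration by parts gives, for $k=0,1$,

$$\int_{-1/\alpha}^{1/\alpha}\tau^k\psi\,\Gamma\,dt=\int_{\mathbb R}m^k\psi\,\Gamma\,dt+O(\alpha\|\psi\|_*).\tag{A.1}$$

The number of patterns depends only on $\alpha$.

*Step 2: Candidate charts.* By rotation invariance, write $x=(x^1,x')$ and let $P=\{x^1=c\}$. Put $R=(2\pi)^{-1/2}e^{-c^2/2}N/M$. For $a$ in the ball of radius $\Lambda$ in $\mathbb R^n$, take a chart with

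$$t^a=R(x^1-c)-a\cdot(1,x').$$

Its remaining coordinates $g$ are standard gaussian and independent of $t^a$. Conditionally on $x'$, the density of $t^a$ is at most $2M/N$.

As $C\to\infty$, the density of $t^a$ is $(1+o(1))M/N$ on $[-1/\alpha,1/\alpha]$, uniformly in $a$, $c$, and $n$. The slope of the chart is $(1+o(1))R$, and its hyperplane is within $O(\Lambda M/N)$ of $P$. An input lies on different sides of the two hyperplanes with probability at most $2\Lambda M/N$.

Call $a$ *regular* if its chart satisfies the following conditions, which involve only the inputs.

(R1) For every cell $\Delta$,
$$\Big\|\frac1M\sum_{t_i\in\Delta}(1,g_i)(1,g_i)^T-\alpha I_n\Big\|\le\alpha^2.$$

(R2) We have $\sum_i\langle t_i\rangle^{-2}\le8M$, and at most $\varepsilon N$ inputs lie on different sides of the two hyperplanes.

(R3) For all integers $1\le\lambda\le1/\alpha$ and all unit vectors $u\in\mathbb R^{n-1}$,
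$$\sum_i\big(|u\cdot g_i|-\lambda\langle t_i\rangle\big)_+^2\le9M/\lambda^2.$$

We claim that each $a$ is regular with probability at least $1-e^{-c_1M}$, where $c_1=c_1(\alpha)>0$, once $K$ and $C$ are large.

The number of inputs in a cell is binomial with mean $(1+o(1))\alpha M$. Given the $t_i$, the vectors $g_i$ are independent standard gaussians, and $n/(\alpha M)=1/(\alpha K)$ is small. Condition (R1) thus follows from Chernoff's inequality, the singular value bound, and concentration of $|\sum_{t_i\in\Delta}g_i|$. Condition (R2) follows from Chernoff's inequality, since $\mathbb E\sum_i\langle t_i\rangle^{-2}\le4M$.

For (R3), which is void when $n=1$, condition on values $t_i$ with $\sum_i\langle t_i\rangle^{-2}\le8M$. Let $G$ be the matrix with rows $g_i$. The square root of the largest value of the sum in (R3) is

$$Y=\max_{|u|=1,\ |b|\le1}\Big(b\cdot Gu-\lambda\sum_i|b_i|\langle t_i\rangle\Big).$$

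Replace $b\cdot Gu$ by $b\cdot Z+u\cdot Z'$, where $Z,Z'$ are independent standard gaussian vectors. The variance of the increment between $(u,b)$ and $(u',b')$ increases by $2(1-u\cdot u')(1-b\cdot b')\ge0$. We apply the Sudakov–Fernique inequality and the bound $(|z|-s)_+\le z^2/4s$. For $K\ge4/\alpha^2$, they give

$$\mathbb EY\le\sqrt n+\Big(\sum_i\frac{3}{16\lambda^2\langle t_i\rangle^2}\Big)^{1/2}\le\frac{2\sqrt M}{\lambda}.$$

Since $Y$ is 1-Lipschitz in $G$, it exceeds $3\sqrt M/\lambda$ with probability at most $e^{-\alpha^2M/2}$. This proves the claim.

By Markov's inequality, regular points fill at least half of the ball, except with probability $2e^{-c_1M}$. Every regular chart satisfies part (a) of the proposition.

*Step 3: Every pattern occurs.* Let $I_a=\{i:|t_i^a|\le1/\alpha\}$. For regular $a$, condition (R1) gives $|I_a|\le4M/\alpha$.

An index in $I_a\cap I_{a'}$ satisfies $|(a-a')\cdot(1,x_i')|\le2/\alpha$. This is a condition on a gaussian variable with second moment $|a-a'|^2$, and it has probability $O(1/(\alpha|a-a'|))$. Given $x_i'$, the probability of $i\in I_a$ is at most $4M/(\alpha N)$. Put $q=p\alpha$. Since $|I_a\cap I_{a'}|$ is binomial, there is $C_1=C_1(\alpha,p)$ such that

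$$\mathbb E\,q^{-|I_a\cap I_{a'}|}\le\exp\big(C_1M\min\{1,|a-a'|^{-1}\}\big).$$

Let $W$ be the average of $q^{-|I_a\cap I_{a'}|}$ over pairs $a,a'$ in the ball. The fraction of pairs with $|a-a'|\le\sqrt\Lambda$ is at most $\Lambda^{-n/2}$. Put $\rho=\alpha^3/48$. For large $\Lambda$,

$$\mathbb EW\le\Lambda^{-n/2}e^{C_1Kn}+e^{C_1M/\sqrt\Lambda}\le2e^{\rho M}.$$

Hence $W\le e^{2\rho M}$, except with probability $2e^{-\rho M}$.

Fix inputs for which this bound holds and at least half of the ball is regular. Fix a pattern $\tau$. Say that $i\in I_a$ *matches* if $|y_i-\tau(t_i^a)|\le\alpha$, and let $E_a$ be the event that all of $I_a$ matches. Each index matches with probability at least $q$, so independence of the labels gives

$$\mathbb P(E_a\cap E_{a'})\le q^{-|I_a\cap I_{a'}|}\,\mathbb P(E_a)\,\mathbb P(E_{a'}).$$

The average over $a$ of $\mathbf 1\{a\text{ regular}\}\mathbf 1_{E_a}/\mathbb P(E_a)$ therefore has mean at least $1/2$ and second moment at most $W$. Let $\mathcal A$ be the event that $E_a$ occurs for some regular $a$. By the Cauchy–Schwarz inequality,

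$$\mathbb P(\mathcal A)\ge\tfrac14e^{-2\rho M}.$$

Let $\mathcal B$ be the event that every regular $a$ has more than $\alpha M$ mismatches. The convex distance inequality applies with $r=\alpha M$ and $s=4M/\alpha$. It yields $\mathbb P(\mathcal A)\mathbb P(\mathcal B)\le e^{-3\rho M}$, and so $\mathbb P(\mathcal B)\le4e^{-\rho M}$.

The constants $c_1$ and $\rho$, and the number of patterns, do not depend on $K$. For large $K$, all the exceptional probabilities thus add up to at most $e^{-\kappa n}$. Outside the exceptional events, every pattern has a regular chart with at most $\alpha M$ mismatches.

*Step 4: Proof of equation 3.1.* Take such a chart for the pattern of $m$, and let $\|\psi\|_*=1$. By (R3), for every unit vector $\mathbf v\in\mathbb R^{n+1}$ and every integer $1\le\lambda\le1/\alpha$, there are $r_i\ge0$ with

$$|\mathbf v\cdot\mathbf z_i|\le2\lambda\langle t_i\rangle+r_i,\qquad\sum_ir_i^2\le9M/\lambda^2.\tag{A.2}$$

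For weights $|\beta_i|\le2$, put $B=M^{-1}\sum_i|\beta_i|\langle t_i\rangle^2$. Squaring equation A.2 and taking $\lambda=\min\{1/\alpha,\lceil B^{-1/4}\rceil\}$, we obtain

$$\Big\|\frac1M\sum_i\beta_i\mathbf z_i\mathbf z_i^T\Big\|\le8\lambda^2B+\frac{36}{\lambda^2}=O\big(B+\sqrt B+\alpha^2\big).\tag{A.3}$$

We now simplify the sum in equation 3.1 in three stages.

First, we remove $\mathbf u$. Let $\beta_i=y_i^k[\psi(t_i+\mathbf u\cdot\mathbf z_i)-\psi(t_i)]$. Equation A.2 with $\lambda=1$ gives $|\mathbf u\cdot\mathbf z_i|\le|\mathbf u|(2\langle t_i\rangle+r_i)$. If $|\mathbf u|r_i\le\langle t_i\rangle/4$, this shift is at most $\langle t_i\rangle/2$, and the mean value theorem gives

$$|\beta_i|\langle t_i\rangle^2=O\big(|\mathbf u|(\langle t_i\rangle^{-2}+r_i^2)\big).$$

Otherwise, $|\beta_i|\langle t_i\rangle^2\le32|\mathbf u|^2r_i^2$. By (R2), $B=O(|\mathbf u|)$. Equation A.3 bounds the error by $O(|\mathbf u|^{1/2}+\alpha^2)$.

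Second, we delete the indices outside $I_a$ and replace $y_i$ by $\tau(t_i)$ inside it. A deleted or matching index contributes at most $\alpha\langle t_i\rangle^{-2}$ to $MB$, and a mismatch contributes at most 2. Hence $B\le10\alpha$, and the error is $O(\sqrt\alpha)$.

Third, we replace each $t_i$ by the midpoint $t_\Delta$ of its cell and apply (R1). For a unit vector $\mathbf v=(v_0,v_1,v')$, the derivative in $t$ of $\psi(t)(v_0+v_1t+v'\cdot g)^2$ is $O(\langle t\rangle^{-4}(1+(v'\cdot g)^2))$. Thus the cell $\Delta$ contributes

$$\int_\Delta\tau^k\psi\,\Gamma\,dt+O\big(\alpha^2\langle t_\Delta\rangle^{-4}\big).$$

These errors sum to $O(\alpha)$.

Together with equation A.1, the total error is $O(\sqrt\alpha+|\mathbf u|^{1/2})$. Choosing $\alpha$ small in terms of $\varepsilon$ proves equation 3.1. □
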